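\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Sset}{\mathcal S}
\newcommand{\Aset}{\mathcal A}
\newcommand{\simplex}{\Delta(\Aset)}
\newcommand{\E}{\mathbb E_{\nu^*}}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Towards a Simpler Convergence Proof:\\
One Weighted Sum for Clipped Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
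\maketitle

\begin{abstract}
Policy mirror descent (PMD) is a basic model of policy optimization in
reinforcement learning, and gradient clipping is a common way to keep updates
stable. Huang, Liu and Chen proved that clipped PMD converges linearly with a
strongly convex regularizer and at rate $O(1/N)$ without one, for both constant
and adaptive step sizes. Their proof uses seven lemmas, followed by a potential
argument for each of the four cases. We give a short, self-contained proof of
all four bounds with the same constants. The optimal value of the PMD subproblem
lies between two consecutive value functions, and one weighted sum of the
resulting inequality contains every case. No performance difference lemma,
visitation measure, subgradient optimality condition or potential function is
needed. In the regularized case, the same inequality also gives linear
convergence at every state for every constant step size, whereas the original
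rate is below one only for large enough step sizes.
\end{abstract}

\section{Introduction}

Policy optimization methods in reinforcement learning (RL) limit how far one
update can move the policy. PPO does so by clipping an importance ratio
\citep{schulman2017}, and policy mirror descent (PMD) does so with a divergence
penalty \citep{lan2023,xiao2022}. To explain their clipping rule ACPO for
language models, \citet{huang2026} added gradient clipping to PMD. Their main
theoretical result consists of four convergence bounds for this method, stated
in their Theorems~1 and~2 and, with explicit constants, in their Theorem~A.1.

Clipping makes the effective step size depend on the state, and allows it to
shrink from one iteration to the next. The divergence terms in the usual
analysis of PMD then fail to telescope. The original proof, which is the only
one we know of, first derives a recursion from the performance difference
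lemma. It then builds a potential for each case, showing that it contracts in
the two regularized cases and telescopes in the other two.

We work instead with the \emph{optimal value} $M_k(s)$ of the subproblem solved
at state $s$. Suitably normalized, it satisfies
$V^{\pi_{k+1}}\le M_k\le V^{\pi_k}$ whatever the step sizes are. Comparing $M_k$
with the value of the subproblem at the optimal policy gives the recursion in
one line. We sum that recursion once, with unspecified weights, and obtain the
four bounds by substitution.

\subsection{Our Contribution}

\textbf{Proof.} We prove the whole of Theorem~A.1 of \citet{huang2026}, under
its hypotheses and with its constants (Theorems~\ref{thm:reg}
and~\ref{thm:unreg} below). Appendices~\ref{app:prop} and~\ref{app:thm} contain
the entire argument, and they invoke no lemma from that paper or from the PMD
literature. The individual tools are known, and Section~\ref{sec:related}
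credits them.\\
\textbf{Unification.} The linear and sublinear rates are read off from two
expressions for the same coefficient in one inequality
(Proposition~\ref{prop:main}).\\
\textbf{Extension.} A few more lines give bounds at every state and remove the
lower bound on the constant step size (Theorem~\ref{thm:all}).

\section{Preliminaries}

Consider a Markov decision process with finite state and action sets $\Sset$
and $\Aset$, transition kernel $P$, cost $c$ and discount $\gamma\in[0,1)$.
Functions of the state are treated as vectors, and their products and
inequalities are meant state by state. For a policy $\pi$ we write
$\pi(s)\in\simplex$ for its action distribution and $P^\pi$ for its state
transition matrix. We put $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$ and
$\osc x=\max_i x_i-\min_i x_i$.

Let $\psi(p)=\sum_a p_a\log p_a$. Each state has a bounded closed convex
regularizer $h_s:\simplex\to\mathbb R$ that is $\mu$-strongly convex relative to
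$\KL$ for some $\mu\ge0$. This means that $h_s-\mu\psi$ is
convex.\footnote{\citet{huang2026} state this with subgradients, as
$h_s(p)\ge h_s(q)+\ip{\partial h_s(q)}{p-q}+\mu\KL(p\|q)$. Their form implies
ours \citep[cf.][]{lu2018}. It gives $h_s-\mu\psi$ a supporting affine function
at every positive $q$, hence convexity on the relative interior. Convexity
extends to the boundary because a finite closed convex function on a simplex is
continuous \citep[Theorem~10.2]{rockafellar1970}.}

\subsection{Bellman Operators}

The Bellman operator of a policy $\pi$ is
\[
 (\T^\pi V)(s)=\ip{c(s,\cdot)+\gamma PV(s,\cdot)}{\pi(s)}+h_s(\pi(s)).
\]
Since $\T^\pi V-\T^\pi V'=\gamma P^\pi(V-V')$, it is a monotone contraction. Its
fixed point is the value function $V^\pi$. The advantage
\begin{equation}\label{eq:adv}
 A^\pi(s,a)=c(s,a)+h_s(\pi(s))+\gamma PV^\pi(s,a)-V^\pi(s)
\end{equation}
therefore has mean zero under $\pi(s)$. We fix an optimal policy $\pi^*$, so
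that $V^*:=V^{\pi^*}\le V^\pi$ for all $\pi$, and a stationary distribution
$\nu^*$ of $P^*:=P^{\pi^*}$.

\subsection{Policy Mirror Descent with Gradient Clipping}

\paragraph{The method.}
Fix a threshold $\alpha>0$, any norm $\norm{\cdot}$ on $\mathbb R^{\Aset}$, and
step sizes $\eta_k>0$. Starting from the uniform policy $\pi_0$, clipped PMD sets
\begin{equation}\label{eq:update}
\begin{gathered}
 \pi_{k+1}(s)=\argmin_{p\in\simplex}
 \Bigl\{\eta_k\lambda_k(s)\bigl[\ip{A^{\pi_k}(s,\cdot)}{p}+h_s(p)\bigr]
 +\KL(p\|\pi_k(s))\Bigr\},\\
 \lambda_k(s)=\frac{\alpha}{\max\{\alpha,\norm{A^{\pi_k}(s,\cdot)}\}}.
\end{gathered}
\end{equation}

\paragraph{Error measures.}
With $V_k=V^{\pi_k}$, let
\[
 e_k=V_k-V^*,\qquad D_k(s)=\KL(\pi^*(s)\|\pi_k(s)),\qquad
 F_k=\E[e_k],\qquad \mathcal D_k=\E[D_k].
\]
All four are nonnegative, and $D_0\le\log|\Aset|$.

\section{One Inequality for All Step Sizes}

Put $w_k(s)=1/(\eta_k\lambda_k(s))$. By \eqref{eq:adv}, the objective in
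\eqref{eq:update} agrees, up to a positive factor and an additive constant, with
\[
 \phi_{k,s}(p)=\ip{c(s,\cdot)+\gamma PV_k(s,\cdot)}{p}+h_s(p)
 +w_k(s)\KL(p\|\pi_k(s)).
\]
Thus $\phi_{k,s}(\pi(s))$ is $(\T^\pi V_k)(s)$ plus a penalty, and clipping
affects only the weight of the penalty. Let $M_k(s)=\min_p\phi_{k,s}(p)$, which
is attained at $\pi_{k+1}(s)$.

We call positive numbers $b_0=1,b_1,b_2,\dots$ \emph{admissible weights} if
\begin{equation}\label{eq:admissible}
 \gamma b_k\le b_{k-1}
 \quad\text{and}\quad
 b_kw_k\le b_{k-1}(w_{k-1}+\mu)
 \qquad\text{for all }k\ge1.
\end{equation}
The following proposition is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:main}
For any positive step sizes and every $k\ge0$, we have $V_{k+1}\le M_k\le V_k$
and
\begin{equation}\label{eq:step}
 e_{k+1}+(w_k+\mu)D_{k+1}\le\gamma P^*e_k+w_kD_k.
\end{equation}
Consequently, for any admissible weights and every $N\ge1$,
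\begin{equation}\label{eq:sum}
 \Gamma_NF_N+b_{N-1}\E[(w_{N-1}+\mu)D_N]\le G:=\gamma F_0+\E[w_0D_0],
\end{equation}
where
\[
 \Gamma_N:=b_{N-1}+\sum_{k=1}^{N-1}(b_{k-1}-\gamma b_k)
 =\gamma+(1-\gamma)\sum_{k=0}^{N-1}b_k.
\]
\end{proposition}

\begin{remark}
The two expressions for $\Gamma_N$ show, respectively, that
\begin{equation}\label{eq:Gamma}
 \Gamma_N\ge b_{N-1}
 \qquad\text{and}\qquad
 \Gamma_N\ge(1-\gamma)N\min_{k<N}b_k.
\end{equation}
Geometrically growing weights therefore give a linear rate, and weights bounded
away from zero give the rate $O(1/N)$.
\end{remark}

\section{Convergence of Clipped Policy Mirror Descent}

We now state the bounds of \citet{huang2026} in the explicit form of their
Theorem~A.1. Let $K=\max_{\norm{x}_\infty\le1}\norm{x}$, let $\ell$ be a lower
bound for all values of $c(s,a)+h_s(p)$, and define
\begin{gather*}
 B_A=K\Bigl[\max_s\osc c(s,\cdot)
 +\gamma\Bigl(\max_sV_0(s)-\frac{\ell}{1-\gamma}\Bigr)\Bigr],\qquad
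 \kappa=\frac{\alpha}{\max\{\alpha,B_A\}},\\
 \kappa_0=\min_s\lambda_0(s),\qquad
 \theta_k=\max\Bigl\{1,\max_s\frac{\lambda_k(s)}{\lambda_{k+1}(s)}\Bigr\},\qquad
 R_k=\prod_{j<k}\theta_j.
\end{gather*}
The step sizes are \emph{constant} if $\eta_k=\eta$ for all $k$, and
\emph{adaptive} if $\eta_{k+1}=\theta_k\eta_k$ for all $k$.

\begin{theorem}[Strongly convex regularizer]\label{thm:reg}
Let $\mu>0$ and $N\ge1$.
\begin{enumerate}
\item \textbf{Constant step sizes.} With
$\rho=\max\{\gamma,1/(\kappa(1+\eta\mu))\}$,
\[
 F_N+\Bigl(\mu+\frac1\eta\Bigr)\mathcal D_N
 \le\rho^N\Bigl[F_0+\Bigl(\mu+\frac1\eta\Bigr)\mathcal D_0\Bigr]
 \le\rho^N\Bigl[F_0+\Bigl(\mu+\frac1\eta\Bigr)\log|\Aset|\Bigr].
\]
By its definition, $\rho<1$ when $\eta\mu>1/\kappa-1$, and $\rho=\gamma$ when
$\gamma\kappa(1+\eta\mu)\ge1$.
\item \textbf{Adaptive step sizes.} With
$\rho_0=\max\{\gamma,1/(1+\mu\eta_0\kappa_0)\}<1$,
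\[
 F_N\le\rho_0^N
 \Bigl[F_0+\Bigl(\mu+\frac1{\eta_0\kappa_0}\Bigr)\log|\Aset|\Bigr].
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[No regularizer]\label{thm:unreg}
Let $h_s\equiv0$ and $N\ge1$, and recall that
$G=\gamma F_0+\E[D_0/(\eta_0\lambda_0)]$.
\begin{enumerate}
\item \textbf{Constant step sizes.} With $C_0=\exp(K\norm{e_0}_1/\alpha)$,
\[
 F_N\le\frac{R_NG}{(1-\gamma)N}
 \le\frac{C_0}{(1-\gamma)N}
 \Bigl[\gamma F_0+\frac{\log|\Aset|}{\eta\kappa_0}\Bigr].
\]
\item \textbf{Adaptive step sizes.}
\[
 F_N\le\frac{G}{(1-\gamma)N}
 \le\frac{1}{(1-\gamma)N}
 \Bigl[\gamma F_0+\frac{\log|\Aset|}{\eta_0\kappa_0}\Bigr].
\]
\end{enumerate}
\end{theorem}

Each bound is \eqref{eq:sum} with the weights in Table~\ref{tab:weights}.
Appendix~\ref{app:thm} checks that they are admissible and evaluates the
constants.

\begin{table}[ht]
\centering
\caption{The weights $b_k$ that give the four bounds.}
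\label{tab:weights}
\begin{tabular}{lcc}
\toprule
 & Constant step sizes & Adaptive step sizes\\
\midrule
Strongly convex regularizer & $\rho^{-k}$ & $\rho_0^{-k}$\\
No regularizer & $1/R_k$ & $\rho_0^{-k}=1$\\
\bottomrule
\end{tabular}
\end{table}

These theorems see only the states in the support of $\nu^*$, and
Theorem~\ref{thm:reg}(1) does not give convergence when $\eta\mu\le1/\kappa-1$.
Since \eqref{eq:step} holds state by state, both restrictions can be lifted. The
next result, proved in Appendix~\ref{app:all}, is not used for
Theorems~\ref{thm:reg} and~\ref{thm:unreg}.

\begin{theorem}[Bounds at every state]\label{thm:all}
Let $N\ge1$.
\begin{enumerate}
\item If $\mu>0$ and $\eta_k\ge\eta>0$ for all $k$, then
\[
 \norm{e_N+\mu D_N}_\infty\le
 \Bigl(\frac{1+\gamma\mu\eta\kappa}{1+\mu\eta\kappa}\Bigr)^N
 \bigl(\norm{e_0}_\infty+\mu\log|\Aset|\bigr).
\]
\item The final bounds in both parts of Theorem~\ref{thm:unreg} remain true with
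$\norm{e_N}_\infty$ and $\norm{e_0}_\infty$ in place of $F_N$ and $F_0$.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}

\paragraph{Clipped Policy Mirror Descent.}
Theorems~\ref{thm:reg} and~\ref{thm:unreg} are due to \citet{huang2026}. Their
proof follows \citet{lan2023} and rests on the performance difference lemma of
\citet{kakade2002}. The $\nu^*$-average of \eqref{eq:step} is their Lemma~A.5,
less a nonnegative term that they later discard. Our two displays
\eqref{eq:sandwich} and \eqref{eq:compare} take the place of their Lemmas~A.1,
A.2, A.4 and~A.5, and the single sum \eqref{eq:sum} takes the place of their
four potential arguments. We keep their two observations about clipping, namely
that the advantages are bounded and that, without a regularizer, they move no
faster than the values (their Lemmas~A.6 and~A.7). Both are proved again in
Appendix~\ref{app:thm}. Division by $R_k$ also appears in their last case.

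\paragraph{Bellman Operators in Mirror Descent.}
The monotonicity argument in \eqref{eq:sandwich} is classical policy improvement
\citep{howard1960}. When $h_s\equiv0$, $M_k$ is a log-partition function up to
shift and scale, and \eqref{eq:sandwich} is close to the improvement lemma of
\citet{agarwal2021}. Bellman equations and operators are used to analyze
unclipped methods by \citet{geist2019}, \citet{johnson2023}, \citet{liu2025} and
\citet{nanda2026}. In particular, \citet{johnson2023} already avoid the
performance difference lemma, for large adaptive step sizes. The closest
inequality to \eqref{eq:step} is equation~(3.7) of \citet{jia2026}, which is its
analogue for value mirror descent with one constant step size and no $\mu$ term.
Theorem~\ref{thm:all}(2) is a weighted counterpart of their Proposition~1. For
unclipped PMD whose regularizer is also its mirror map, linear convergence at
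any constant step size is known \citep{zhan2023,chen2026}. The rate in
Theorem~\ref{thm:all}(1) is that of \citet{zhan2023} with $\eta\kappa$ in place
of $\eta$.

\paragraph{Convex Optimization.}
Lemma~\ref{lem:growth} is a form of the three-point property of
\citet{chen1993}, and it plays the role of Lemma~A.3 of \citet{huang2026}. We
prove it with one directional derivative, which also shows that the iterates
stay positive. Summing a recursion with free weights is a standard device for
first-order methods \citep[see][]{lan2020}.

\section{Conclusion}

The four convergence bounds for clipped PMD are instances of one weighted
inequality. That inequality holds for arbitrary state-dependent step sizes and
needs only the monotonicity of Bellman operators and the strong convexity of the
subproblem. The form of the clipping rule enters only when the weights are
chosen and estimated.

\newpage
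\begin{center}
{\LARGE\bfseries Appendix}
\end{center}
\appendix

Appendices~\ref{app:prop} and~\ref{app:thm} form the complete proof of
Theorems~\ref{thm:reg} and~\ref{thm:unreg}. Appendix~\ref{app:all} proves the
extension.

\section{Proof of Proposition~\ref{prop:main}}\label{app:prop}

\begin{lemma}[Growth around a minimizer]\label{lem:growth}
Let $q$ minimize $\phi:\simplex\to\mathbb R$, where $g=\phi-m\psi$ is convex and
$m>0$. Then $q$ has positive entries, and $\phi(q)+m\KL(p\|q)\le\phi(p)$ for all
$p\in\simplex$.
\end{lemma}

\begin{proof}
For $p_t=q+t(p-q)$ with $0<t\le1$, minimality of $q$ and convexity of $g$ give
\[
 0\le\frac{\phi(p_t)-\phi(q)}{t}\le g(p)-g(q)+m\,\frac{\psi(p_t)-\psi(q)}{t}.
\]
Let $t\downarrow0$. If $q$ had a zero entry, the last quotient would tend to
$-\infty$ for uniform $p$, which is impossible. So $q$ is positive, and for
every $p$ the quotient tends to $\ip{\log q}{p-q}=\psi(p)-\psi(q)-\KL(p\|q)$.
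\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If $\pi_k(s)$ is positive, then $\phi_{k,s}-(w_k(s)+\mu)\psi$ is $h_s-\mu\psi$
plus a linear function. So Lemma~\ref{lem:growth} applies with $m=w_k(s)+\mu$,
and by induction all iterates are positive.

\emph{One step.} Dropping the penalty at the minimizer gives
$\T^{\pi_{k+1}}V_k\le M_k$, and taking $p=\pi_k(s)$ gives
$M_k\le\T^{\pi_k}V_k=V_k$. Hence the iterates of the monotone contraction
$\T^{\pi_{k+1}}$, started at $V_k$, decrease to its fixed point $V_{k+1}$, and
\begin{equation}\label{eq:sandwich}
 V_{k+1}\le\T^{\pi_{k+1}}V_k\le M_k\le V_k.
\end{equation}
Lemma~\ref{lem:growth} with $p=\pi^*(s)$ reads
\begin{equation}\label{eq:compare}
 M_k+(w_k+\mu)D_{k+1}\le\T^{\pi^*}V_k+w_kD_k=V^*+\gamma P^*e_k+w_kD_k.
\end{equation}
Since $V_{k+1}\le M_k$, this proves \eqref{eq:step}.

\emph{The sum.} Average \eqref{eq:step} over $\nu^*$, using $\E[P^*e_k]=F_k$.
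Multiply by $b_k$ and add over $0\le k<N$. By the second condition in
\eqref{eq:admissible}, each $D_k$ with $0<k<N$ has at least as large a
coefficient on the left as on the right, so these terms can be deleted. What
remains is
\[
 b_{N-1}F_N+\sum_{k=1}^{N-1}(b_{k-1}-\gamma b_k)F_k
 +b_{N-1}\E[(w_{N-1}+\mu)D_N]\le G.
\]
Here $b_{k-1}-\gamma b_k\ge0$ by \eqref{eq:admissible}, and $F_k\ge F_N$ by
\eqref{eq:sandwich}. This proves \eqref{eq:sum}.
\end{proof}

\section{Proof of Theorems~\ref{thm:reg} and~\ref{thm:unreg}}\label{app:thm}

Put $W=1/(\eta_0\kappa_0)$. Then $w_0\le W$, so $G\le\gamma F_0+W\log|\Aset|$.
By the definition of $\theta_k$, both $R_k$ and $R_k\lambda_k(s)$ are
nondecreasing in $k$. In each case below we apply \eqref{eq:sum} together with
\eqref{eq:Gamma}.

\paragraph{Adaptive step sizes, both theorems.}
Here $\eta_k=\eta_0R_k$, so $w_k\le w_{k-1}\le W$. Since
$\rho_0=\max\{\gamma,W/(W+\mu)\}$, every $w\in(0,W]$ satisfies
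$w\le\rho_0(w+\mu)$. Hence $b_k=\rho_0^{-k}$ is admissible, and
\[
 F_N\le\rho_0^{N-1}G\le\rho_0^N\bigl[F_0+(W+\mu)\log|\Aset|\bigr].
\]
When $\mu=0$ these weights all equal $1$, and so $(1-\gamma)NF_N\le G$.

\paragraph{Constant step sizes, $\mu>0$.}
A vector with mean zero under some distribution has sup norm at most its
oscillation. By \eqref{eq:adv} and $\ell/(1-\gamma)\le V_k\le V_0$, we therefore
have, for any step sizes,
\begin{equation}\label{eq:kappa}
 \norm{A^{\pi_k}(s,\cdot)}\le K\bigl[\osc c(s,\cdot)+\gamma\osc V_k\bigr]\le B_A,
 \qquad\text{hence}\qquad \kappa\le\lambda_k\le1.
\end{equation}
Thus $1/\eta\le w_k\le1/(\eta\kappa)\le\rho(\mu+1/\eta)$ for all $k$. Hence
$b_k=\rho^{-k}$ is admissible, and
\[
 F_N+(\mu+1/\eta)\mathcal D_N\le\rho^{N-1}G
 \le\rho^N\bigl[F_0+(\mu+1/\eta)\mathcal D_0\bigr].
\]

\paragraph{Constant step sizes, $h_s\equiv0$.}
The weights $b_k=1/R_k$ are admissible, because $b_k$ and
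$b_kw_k=1/(\eta R_k\lambda_k)$ are nonincreasing. Hence
$(1-\gamma)NF_N\le R_NG$.

To bound $R_N$, let $u=e_k-e_{k+1}\ge0$. By \eqref{eq:adv},
$A^{\pi_{k+1}}(s,a)-A^{\pi_k}(s,a)=u(s)-\gamma Pu(s,a)$ is a difference of two
numbers in $[0,\norm{u}_1]$. As $x\mapsto\log\max\{\alpha,x\}$ is
$1/\alpha$-Lipschitz,
\[
 \log\theta_k
 \le\frac1\alpha\max_s\norm{A^{\pi_{k+1}}(s,\cdot)-A^{\pi_k}(s,\cdot)}
 \le\frac K\alpha\norm{u}_1
 =\frac K\alpha\bigl(\norm{e_k}_1-\norm{e_{k+1}}_1\bigr).
\]
Adding over $k<N$ gives $R_N\le C_0$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\paragraph{Part 1.}
Let $z_k=e_k+\mu D_k$, so that $0\le e_k\le z_k$. Multiply \eqref{eq:step} by
$\mu$ and add $w_ke_{k+1}\le w_ke_k$ to get
\[
 (w_k+\mu)z_{k+1}\le\gamma\mu P^*e_k+w_kz_k\le(w_k+\gamma\mu)\norm{z_k}_\infty.
\]
The ratio $(w+\gamma\mu)/(w+\mu)$ increases with $w$, and
$w_k\le1/(\eta\kappa)$ by \eqref{eq:kappa}. So each step multiplies
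$\norm{z_k}_\infty$ by at most $(1+\gamma\mu\eta\kappa)/(1+\mu\eta\kappa)$.

\paragraph{Part 2.}
Take the weights of Appendix~\ref{app:thm}, which are nonincreasing in both
unregularized cases, and let $X=\sum_{k<N}b_ke_{k+1}$. Then
$\sum_{k<N}b_ke_k\le e_0+X$. Summing \eqref{eq:step} with these weights, without
averaging, gives $X\le\gamma P^*(e_0+X)+w_0D_0$. Since $X\ge Nb_{N-1}e_N$,
\[
 (1-\gamma)Nb_{N-1}\norm{e_N}_\infty\le(1-\gamma)\norm{X}_\infty
 \le\gamma\norm{e_0}_\infty+W\log|\Aset|.
\]
Finally, $b_{N-1}\ge1/C_0$ for constant step sizes and $b_{N-1}=1$ for adaptive
ones. \qed

\end{document}
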